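# Point Set Bounds for POMDPs: Exact Rates Between the Sawtooth and the Convex Hull

Claude

*Autonomous unpublished manuscript*

## Abstract

Point-based POMDP solvers usually evaluate their upper bound in one of two ways: by solving a linear program over all stored points, or by the sawtooth rule, which uses one stored interior point at a time. We ask what accuracy can be had from $r$ interior points at a time. With $d+1$ states and $N$ stored points, the best worst-case error is $\Theta(N^{-\omega_r/d})$, where $\omega_r=2-2\binom{d}{r}\big/\binom{2d}{r}$. This holds for every $d$ and every $1\le r\le d+1$, with no smoothness assumption on the value function. We also give a projection routine that makes $r$ scans of the point set. On any set with sample spacing $\delta$, its average error away from the boundary is $O(\delta^{2-2^{1-r}})$.

## 1 INTRODUCTION

Partially observable Markov decision processes (POMDPs) are rarely solved exactly. Solvers such as HSVI [Smith and Simmons, 2004] and SARSOP [Kurniawati et al., 2008] instead bracket the optimal value function between two bounds. The upper bound is stored as a finite set of belief/value points and is extended to other beliefs by convex interpolation.

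The first version of HSVI found the best interpolation with a linear program. Smith and Simmons [2005] replaced this with the *sawtooth* rule of Hauskrecht [2000], which combines the corners of the belief simplex with a single interior point. They reported that upper bound updates became about 100 times faster. The price is a looser bound, and later work has continued to weigh linear programs against cheaper substitutes [Poupart et al., 2011, Krale et al., 2025].

On a simplex of dimension $d$, the linear program combines up to $d+1$ interior points and the sawtooth rule uses one. What happens in between? If each evaluation may combine $r$ interior points, how many points must be stored to reach error $\epsilon$?

This paper answers the question up to constant factors. The number is $\Theta(\epsilon^{-d/\omega_r})$ in the worst case, where

$$\omega_r=2(1-q_r),\qquad q_r=\binom{d}{r}\Big/\binom{2d}{r}. \tag{1}$$

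We call $\omega_r$ the *order* of $r$-point projection (Fig. 1). Each additional point closes at least half of the remaining gap between this order and that of the linear program. The gap vanishes only at $r=d+1$.

| | $r=1$ | $r=2$ | $r=3$ | $r=4$ | linear program |
|---|---|---|---|---|---|
| $d=2$ | 1 | 5/3 | 2 | 2 | 2 |
| $d=3$ | 1 | 8/5 | 19/10 | 2 | 2 |
| $d\to\infty$ | 1 | 3/2 | 7/4 | 15/8 | 2 |

Figure 1: The order $\omega_r$ of $r$-point projection.

The point sets that attain this rate are specially constructed. The last part of the paper gives a simple routine for arbitrary well-spaced sets, whose average error has the limiting order in the bottom row of Fig. 1.

## 2 POMDP BACKGROUND

A POMDP has finite sets of states $\mathcal S$, actions $\mathcal A$ and observations $\mathcal Z$, probabilities $\Pr(s',z\mid s,a)$, rewards $R(s,a)$, a discount $0<\gamma<1$, and an initial belief $b_0$. We write $n=|\mathcal S|=d+1\ge2$. Beliefs form a simplex $\Delta$ with corners $e_s$. The belief update is $\tau(b,a,z)$, and $\bar\Delta$ is the set of beliefs reachable from $b_0$.

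The optimal value function $V^*$ is the fixed point of the Bellman update

$$HV(b)=\max_a\Big[R(b,a)+\gamma\sum_z\Pr(z\mid b,a)\,V(\tau(b,a,z))\Big], \tag{2}$$

which is a monotone $\gamma$-contraction in the max-norm.

We scale rewards to lie in $[0,1-\gamma]$. Then $V^*(b)=\max_\alpha\alpha\cdot b$, where $\alpha$ ranges over a compact subset of $[0,1]^n$. This formula extends $V^*$ to $\mathbb R^n$. The extension is convex, positively homogeneous, nondecreasing in each coordinate, and 1-Lipschitz in the 1-norm.

Throughout, $c$ and $C$ are positive constants that depend only on $d$ and may change from line to line. We identify the hyperplane containing $\Delta$ with $\mathbb R^d$, with Euclidean norm $|\cdot|$ and unit ball $\mathbb B$. A *$j$-flat* is an affine subspace of dimension $j$.

## 3 POINT SET UPPER BOUNDS

A *point set* $\Upsilon$ is a finite set of pairs $(y,v_y)$ with $y\in\Delta$ that includes all the corners. Its other beliefs are called *interior points*, even if they lie on a face, and their number is its *size*. The set is *valid* if $v_y\ge V^*(y)$ for all $y$, and *exact* if equality holds.

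An *$r$-decomposition* of $b$ is a convex combination $b=\sum_y\lambda_y y$ of stored beliefs that gives positive weight to at most $r$ interior points. Define

$$P_r\Upsilon(b)=\min\Big\{\sum_y\lambda_yv_y \;:\; \lambda\text{ is an $r$-decomposition of }b\Big\}. \tag{3}$$

If $\Upsilon$ is valid, convexity gives $P_r\Upsilon\ge V^*$. The sawtooth rule is $P_1$. Exact projection onto the convex hull is $P_{d+1}$, because a basic solution of the linear program has at most $d+1$ positive weights. A *local update* at $b$ stores the pair $(b,H(P_r\Upsilon)(b))$.

The standard analyses of point-based planning give errors proportional to a sample spacing or covering radius [Pineau et al., 2003, Smith and Simmons, 2005, Hsu et al., 2007]. This corresponds to order 1. Order 2 for unrestricted convex combinations is classical in convex geometry [Dudley, 1974, Bronshteyn and Ivanov, 1975], and it is also the rate of quadratic dual quantization [Pagès and Wilbertz, 2018]. Blum et al. [2019] study sparse convex combinations in the dimension-free setting, where the sparsity grows as $\epsilon^{-2}$. Our contribution is the range $2\le r\le d$, where we know of no earlier rate, upper or lower, beyond those implied by the two extremes.

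Both halves of our argument use the same length scales. Fix $1\le r\le d+1$ and $N\ge1$, and set

$$\ell_j=N^{-(1-q_r/q_j)/d}\quad(0\le j<r),\qquad \ell_r=1,\qquad \epsilon=\ell_0^2=N^{-\omega_r/d}. \tag{4}$$

The $\ell_j$ are nondecreasing. From $q_{j+1}=q_j(d-j)/(2d-j)$ we obtain

$$N\ell_j^{\,d}=(\ell_{j+1}/\ell_j)^{d-j}\qquad(0\le j<r). \tag{5}$$

When $r=d+1$, both sides of (5) equal 1.

The scales have a simple interpretation. A point at distance $\ell$ from $b$, used with weight $w$, costs about $w\ell^2$. A good decomposition starts with a nearby point and corrects its position using more distant points with smaller weights. Point $j$ lies at distance about $\ell_j$. By then $j$ weights can be varied freely, so its position must be accurate in only $d-j$ directions.

### 3.1 ACHIEVING THE RATE

Since $V^*$ need not be smooth, we work with ellipsoids adapted to it. Fix a convex function $f:\mathbb R^d\to\mathbb R$. A *cell* is a set $x+E$, where $E$ is an ellipsoid centered at the origin. The cell is *nearly affine to within $t$* if $f$ differs from some affine function by at most $t$ on $x+6E$.

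The first lemma is a version, for functions, of the cap covering lemma of Arya et al. [2017a]. Hierarchies of such ellipsoids appear in [Arya et al., 2017b]. We prove the form we need using the centered sections of Caffarelli [1996] and two classical facts about a convex body $K\subset\mathbb R^d$:

- (Minkowski) If $K$ has centroid 0, then $-K\subseteq dK$. Hence $K-K\subseteq(d+1)K$.
- (John) If $K=-K$, then $J\subseteq K\subseteq\sqrt d\,J$ for some centered ellipsoid $J$.

**Lemma 1.** *Let $0<\rho\le1$. A cell $x+E$ that is nearly affine to within $t$ can be covered by $C\rho^{-d}$ cells $x'+E'$ that are nearly affine to within $\rho^2t$ and satisfy*

$$c_1\rho^2E\subseteq E'\subseteq\rho E. \tag{6}$$

*Here $c_1\in(0,1]$ depends only on $d$.*

*Proof.* Change coordinates, subtract an affine function and rescale, so that the cell is $\mathbb B$, $t=1$, and $|f|\le1$ on $6\mathbb B$. Subgradients at points of $3\mathbb B$ then have norm at most 1. Replace $f$ by the supremum of its supporting affine functions at those points. It is now 1-Lipschitz everywhere and unchanged on $3\mathbb B$.

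Put $g=f+|\cdot|^2$ and $h=\rho^2/(2d+1)$. For $x\in\mathbb B$, define

$$\psi_x(y)=g(x)+h+\xi_x\cdot(y-x)-g(y),\qquad S_x=\{\psi_x\ge0\},$$

where the slope $\xi_x$ minimizes $\int\max(\psi_x,0)$. This integral is finite, differentiable and coercive as a function of the slope. Its gradient is $\int_{S_x}(y-x)\,dy$, so $x$ is the centroid of $S_x$.

If $y\in S_x$, then $y'=x-(y-x)/d$ is also in $S_x$, and $x=(y+dy')/(d+1)$. Concavity of $\psi_x+|\cdot|^2$ gives

$$h=\psi_x(x)\ge\frac{\psi_x(y)}{d+1}+\frac{|y-x|^2}{d}. \tag{7}$$

Thus $\psi_x\le(d+1)h$ and $S_x\subseteq x+\sqrt{dh}\,\mathbb B\subseteq2\mathbb B$. Since $f(y)+\psi_x(y)+|y-x|^2$ is affine in $y$, the function $f$ is within $\rho^2$ of an affine function on $S_x$.

Let $m_x\in S_x$ maximize $\psi_x$. Then $\xi_x$ is a subgradient of $g$ at $m_x$. Hence $|\xi_x|\le5$, and strong convexity gives $|m_x-m_{x'}|\le|\xi_x-\xi_{x'}|/2$. Also $\psi_x$ is 10-Lipschitz on $2\mathbb B$, so $S_x\supseteq x+(h/10)\mathbb B$.

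Partition $\mathbb B$ into $C\rho^{-d}$ classes such that, within a class,

$$|\xi_x-\xi_{x'}|\le\tfrac1{20}\sqrt{h/d},\qquad|\max\psi_x-\max\psi_{x'}|\le h/4.$$

For $x,x'$ in one class, $S_x\cup S_{x'}$ has diameter at most $5\sqrt{dh}$. The affine function $\psi_x-\psi_{x'}$ therefore varies by at most $h/4$ on this set. It is at least $-h/4$ at $m_x$ and at most $h/4$ at $m_{x'}$, so its absolute value is at most $h/2$ throughout. It follows that $x'\in S_x$. Since $\psi_x\ge h/2$ on $(x+S_x)/2$, it also follows that $(x+S_x)/2\subseteq S_{x'}$.

Fix one $x$ in the class, let $J$ be John's ellipsoid for $S_x-S_x$, and set $E'=J/(12(d+1))$. For every $x'$ in the class,

$$S_{x'}-x'\supseteq\frac{S_{x'}-S_{x'}}{d+1}\supseteq\frac{S_x-S_x}{2(d+1)}\supseteq6E'.$$

So $x'+E'$ is nearly affine to within $\rho^2$. The class lies in $x+\sqrt d\,J$, so by volume packing it is covered by $C$ such cells. The inner and outer balls found for $S_x$ give (6). $\square$

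Each cell will hold grids that are coarse in $j$ directions and fine in the others.

**Lemma 2.** *For $0\le j\le d$ and $0<\sigma\le1$, there is a set $G_{j,\sigma}$ of at most $C\sigma^{-(d-j)}$ points with the following property. For every $j$-flat $F$ and every $p\in F\cap5\mathbb B$, some $y\in G_{j,\sigma}$ has $|y-p|\le1$ and $\operatorname{dist}(y,F)\le\sigma$.*

*Proof.* For each set $I$ of $j$ coordinates, include the points of $6\mathbb B$ whose coordinates in $I$ are multiples of $1/d^2$ and whose other coordinates are multiples of $\sigma/d$.

Given $F$, choose $I$ to maximize the absolute $j\times j$ minor of a basis for its directions. By Cramer's rule, $F$ is a graph over the coordinates in $I$ with all slopes at most 1 in absolute value. Round those coordinates of $p$ while staying on $F$. This moves $p$ by at most $1/2$. Rounding the other coordinates moves it by at most $\sigma/2$. $\square$

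The next lemma is the main step. The difficulty is to keep all the weights nonnegative. We do so by making each partial combination miss its target by a controlled distance, so that the next point is always needed with positive weight.

**Lemma 3.** *Let $f$ be convex and 1-Lipschitz on $\mathbb R^d$. There is a set $Y$ of at most $CN$ points such that every $b\in\mathbb B$ admits a convex combination of $r$ points of $Y$ with*

$$\Big|\sum_i\lambda_iy_i-b\Big|\le C\epsilon,\qquad\sum_i\lambda_if(y_i)\le f(b)+C\epsilon. \tag{8}$$

*Proof.* Set

$$\rho_j=\ell_j/\ell_{j+1},\qquad\theta=c_1/100,\qquad\sigma_j=\theta\rho_j/2,\qquad w_j=\theta^j\epsilon/\ell_j^2.$$

Note that $w_0=1$ and $w_j\le1/100$ for $j\ge1$.

*The set $Y$.* Let $\mathbb B$ be the only cell of level $r$. For $j=r-1,\dots,0$, cover each cell of level $j+1$ by cells of level $j$, using Lemma 1 with ratio $\rho_j$. Level $j$ has at most $C\ell_j^{-d}$ cells, each nearly affine to within $6\ell_j^2$.

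For each cell of level $j<r$, put into $Y$ the image of $G_{j,\sigma_j}$ under an affine map taking $\mathbb B$ to the cell. By (5), level $j$ contributes at most $C\ell_j^{-d}\rho_j^{-(d-j)}=CN$ points.

*Local norms.* Fix $b$, and translate so that $b=0$. Descend the hierarchy to obtain cells $x_j+E_j$ containing 0. Let $|\cdot|_j$ be the Euclidean norm whose unit ball is $w_jE_j$, and let $\operatorname{dist}_j$ be the corresponding distance. From (6) and $w_{j+1}=\theta\rho_j^2w_j$,

$$100\,|x|_j\le|x|_{j+1}\le|x|_j/(2\sigma_j). \tag{9}$$

By Lemma 2, for any $j$-flat $F^*$ and any $p^*\in F^*$ with $|p^*|_j\le4/w_j$, some $y\in Y$ satisfies

$$|y-p^*|_j\le1/w_j,\qquad\operatorname{dist}_j(y,F^*)\le\sigma_j/w_j. \tag{10}$$

*Choosing the points.* We choose $y_0,\dots,y_{r-1}$ in turn, with $|y_j|_j\le5/w_j$, so that $F_j=\operatorname{aff}(y_0,\dots,y_j)$ is a $j$-flat with two properties:

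(a) $\operatorname{dist}_{j+1}(0,F_j)\le3/2$, and this distance is at least $1/2$ if $j<d$.

(b) Every $p\in F_j$ with $|p|_{j+1}\le10$ is a convex combination of $y_0,\dots,y_j$ with weights $\lambda_i\le w_i$.

For $j=0$, apply (10) with $F^*=\{p^*\}$, where $|p^*|_1=1$. Then (9) gives $|y_0-p^*|_1\le1/2$, which proves (a). Property (b) is trivial.

Now let $1\le j\le r-1$. By (a) and (9), $\operatorname{dist}_{j+1}(0,F_{j-1})\ge50$. If $j<d$, then $F_{j-1}$ has codimension at least 2, so the $j$-flats containing it realize every distance from the origin between 0 and $\operatorname{dist}_{j+1}(0,F_{j-1})$. Choose such a flat $F^*$ with $\operatorname{dist}_{j+1}(0,F^*)=1$. If $j=d$, take $F^*=\mathbb R^d$.

For the rest of this step, inner products refer to $|\cdot|_j$. Let $o$ and $o'$ be the points of $F^*$ and $F_{j-1}$ nearest to 0. We have $|o|_j\le1/100$ and $1/2\le|o'|_j\le3/2$. By Pythagoras, $\nu=|o-o'|_j$ lies in $[0.49,1.5]$. The unit vector $u=(o-o')/\nu$ is parallel to $F^*$, and is orthogonal both to $o$ and to the directions of $F_{j-1}$.

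Obtain $y_j$ from (10) with $p^*=o'+3u/w_j$. Then $|y_j|_j\le5/w_j$, and

$$y_j=x'+(ku+v)/w_j,$$

where $x'\in F_{j-1}$, $k\ge2$, $v$ is orthogonal to the directions of $F^*$, and $|v|_j\le\sigma_j$. The points of $F_j$ and $F^*$ correspond bijectively through

$$p=x+t(u+v/k)\;\longleftrightarrow\;\hat p=x+tu\qquad(x\in F_{j-1},\ t\in\mathbb R). \tag{11}$$

Here $t=\nu+\langle p,u\rangle=\nu+\langle\hat p,u\rangle$.

Suppose either $p$ or $\hat p$ has $|\cdot|_{j+1}$-norm at most 10. Its $|\cdot|_j$-norm is then at most $0.1$, so $0<t<2$. Hence $|p-\hat p|_j\le\sigma_j$, and (9) gives $|p-\hat p|_{j+1}\le1/2$. Applying this to the $|\cdot|_{j+1}$-nearest point of $F^*$, and then to that of $F_j$, proves (a).

For (b), let $p\in F_j$ have $|p|_{j+1}\le10$, and put $\lambda=tw_j/k\in(0,w_j)$. Then $p=(1-\lambda)p'+\lambda y_j$, where $p'=(x-\lambda x')/(1-\lambda)$ lies in $F_{j-1}$. Moreover

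$$|p'|_j\le\frac{|p|_j+\lambda|y_j|_j}{1-\lambda}\le\frac{0.1+5}{0.99}<10.$$

Property (b) for $j-1$ applies to $p'$, which completes the induction.

*The error.* Properties (a) and (b) for $j=r-1$ give a convex combination $p=\sum_i\lambda_iy_i$ with $\lambda_i\le w_i$ and $|p|\le\frac32w_r\le\frac32\epsilon$.

The points $0$ and $\pm y_i$ lie in $x_i+6E_i$, so $f(y_i)+f(-y_i)-2f(0)\le24\ell_i^2$. If $\xi$ is a subgradient of $f$ at 0, it follows that $f(y_i)\le f(0)+\xi\cdot y_i+24\ell_i^2$. Averaging,

$$\sum_i\lambda_if(y_i)\le f(0)+|p|+24\sum_iw_i\ell_i^2\le f(0)+C\epsilon.\qquad\square$$

It remains to move the points into the simplex and to remove the error in position using the corners.

**Theorem 1.** *For every POMDP with $d+1$ states, every $1\le r\le d+1$ and every $N\ge1$, there is an exact point set of size at most $N$ with*

$$\|P_r\Upsilon-V^*\|_\infty\le CN^{-\omega_r/d}. \tag{12}$$

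*Proof.* The corners alone give error at most 1. It is therefore enough to treat large $N$ and to build a set of size $CN$.

For each nonempty $I\subseteq\mathcal S$, let $\Delta_I$ be the face of beliefs supported in $I$. Let $f$ be $V^*$ plus the 1-norm distance to $\Delta_I$. This function is convex and $C$-Lipschitz, and $\Delta$ lies in a unit ball, so Lemma 3 applies after scaling $f$. Replace each $y\in Y$ by a point $\hat y\in\Delta_I$ nearest to it in the 1-norm. Store all these points, for all $I$.

For $b'\in\Delta_I$, the combination from (8) satisfies

$$\sum_i\lambda_i\big(V^*(y_i)+\|y_i-\hat y_i\|_1\big)\le V^*(b')+C\epsilon.$$

Convexity and the first part of (8) give $\sum_i\lambda_iV^*(y_i)\ge V^*(b')-C\epsilon$. Subtracting shows that $\sum_i\lambda_i\|y_i-\hat y_i\|_1\le C\epsilon$. Since $V^*$ is 1-Lipschitz, there is $\eta=C\epsilon$ such that $\hat b=\sum_i\lambda_i\hat y_i$ obeys

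$$\|\hat b-b'\|_1\le\eta,\qquad\sum_i\lambda_iV^*(\hat y_i)\le V^*(b')+\eta. \tag{13}$$

Now take any $b\in\Delta$. Let $u(s)=\max(b(s)-\eta,0)$, and let $m=\|u\|_1\ge1-n\eta>0$. Apply (13) to $b'=u/m$, with $I$ the support of $u$. For $s\in I$ we have $m\hat b(s)\le u(s)+\eta=b(s)$, and $\hat b$ vanishes outside $I$.

Thus $b-m\hat b$ is a nonnegative combination of corners with total weight $1-m$. This gives an $r$-decomposition of $b$ whose value is at most

$$mV^*(b')+\eta+(1-m)\le V^*(u)+(n+1)\eta\le V^*(b)+(n+1)\eta.\qquad\square$$

Exact stored values are not essential. Start with value 1 at each of these beliefs and update all of them in sweeps. If $\eta'$ denotes the bound in (12), a sweep takes a maximum stored error of $D$ to at most $\gamma(D+\eta')$. After $k$ sweeps, the upper bound is therefore within $\eta'/(1-\gamma)+\gamma^k$ of $V^*$ everywhere.

### 3.2 OPTIMALITY OF THE RATE

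For a quadratic value function, the interpolation error is the variance of the decomposition. Define

$$\operatorname{var}_r(b)=\min\Big\{\sum_y\lambda_y|y-b|^2\;:\;\lambda\text{ is an $r$-decomposition of }b\Big\}. \tag{14}$$

For $r=d+1$ this is the local error of dual quantization. Let $Q$ be the set of beliefs with all coordinates at least $c_0=1/(2n)$.

**Lemma 4.** *For any point set of size at most $N$, the function $\operatorname{var}_r$ is $C$-Lipschitz on $Q$, and its average over $Q$ is at least $c\epsilon$.*

*Proof.* For $b,b'\in Q$, put $m=\min_sb'(s)/b(s)\ge1-2n|b-b'|$. Scale a decomposition of $b$ by $m$ and complete it with corners to a decomposition of $b'$. This shows

$$\operatorname{var}_r(b')\le\operatorname{var}_r(b)+|b-b'|^2+2(1-m),$$

which proves the first claim.

For the second claim we may assume that $N$ is large, and hence that $\ell_0$ is small. Let $Q'$ be the set of beliefs with all coordinates at least $3/(4n)$. Then $x+\ell_0\mathbb B\subseteq Q$ for $x\in Q'$.

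*Typical neighborhoods.* For $0\le i<r$ define

$$\phi(x,y)=\frac{\epsilon}{\max(|y-x|,\ell_0)},\qquad W_i(x)=\sum_{y:\ |y-x|\le2\ell_i}\phi(x,y),$$

where the sum is over interior points. We have $\int W_i\le CN\epsilon\ell_i^{d-1}$. For $d\ge2$ this follows by integrating $1/|y-x|$ over a ball. For $d=1$ it holds because $\ell_i=\ell_0$ for all $i<r$. By Markov's inequality, at least half of the points $x\in Q'$ satisfy

$$W_i(x)\le CN\epsilon\ell_i^{d-1}\qquad\text{for all }i<r. \tag{15}$$

Fix such an $x$. The case $i=0$ shows that at most $CN\ell_0^d$ interior points lie within $2\ell_0$ of $x$.

*Locating the cheap beliefs.* Let $0<\zeta\le c_0/2$. Call $b$ *cheap* if $\operatorname{var}_r(b)\le\zeta^2\epsilon$. Take a cheap $b\in x+\ell_0\mathbb B$ and a minimizing decomposition.

The nearest point used is within $\zeta\ell_0$ of $b$. It is an interior point, since corners are at distance at least $c_0$. List the interior points used as $y_0,y_1,\dots$ by increasing distance from $b$. Let $j\le r-1$ be the largest index such that $|y_i-b|\le\ell_i$ for all $i\le j$. Every other point used, corners included, is at distance at least $c_0\ell_{j+1}$.

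Write $b=y_0+\sum_y\lambda_y(y-y_0)$, and note that $|y-y_0|\le2|y-b|$ for each point used. The points other than $y_0,\dots,y_j$ contribute a vector of length at most

$$\frac{2\zeta^2\epsilon}{c_0\ell_{j+1}}\le\frac{\zeta\epsilon}{\ell_{j+1}}=:\nu_j.$$

For $1\le i\le j$, the quantity $\lambda_{y_i}|y_i-b|$ is at most $\zeta\ell_0$ and at most $\zeta^2\epsilon/|y_i-b|$. Therefore

$$\lambda_{y_i}|y_i-y_0|\le2\zeta\phi(b,y_i)\le4\zeta\phi(x,y_i).$$

So $b$ is within $\nu_j$ of a possibly degenerate parallelotope with a vertex at $y_0$ and $j$ edges. Edge $i$ has direction $y_i-y_0$ and length $4\zeta\phi(x,y_i)$. This parallelotope depends only on $x$ and $y_0,\dots,y_j$.

*Counting.* Since $|y_i-x|\le2\ell_i$, every edge has length at least $\nu_j$. Covering the parallelotope by balls of radius $\nu_j$ shows that its $\nu_j$-neighborhood has volume at most

$$C\nu_j^{d-j}\prod_{i=1}^j\zeta\phi(x,y_i).$$

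Sum over $y_0,\dots,y_j$ using (15). The cheap beliefs in $x+\ell_0\mathbb B$ with index $j$ have volume at most $C\zeta^d\ell_0^d\,T_j$, where

$$T_j=N\Big(\frac{\epsilon}{\ell_{j+1}}\Big)^{d-j}\prod_{i=1}^j\big(N\epsilon\ell_i^{d-1}\big). \tag{16}$$

By (5),

$$T_0=N\ell_0^d(\ell_0/\ell_1)^d=1,\qquad T_j/T_{j-1}=N\ell_j^d(\ell_j/\ell_{j+1})^{d-j}=1.$$

Hence every $T_j$ equals 1. If $\zeta$ is a small enough constant, at most half of $x+\ell_0\mathbb B$ is cheap. Integrating over the points $x$ that satisfy (15), we find that the beliefs in $Q$ that are not cheap have volume at least $\operatorname{vol}(Q')/4$. $\square$

The lemma limits what a planner can certify, even at the initial belief alone.

**Theorem 2.** *For every $d$, $\gamma$, $N$ and $1\le r\le d+1$, there is a POMDP with $d+1$ states and the following property. Start from any valid corner values and perform any sequence of local updates and deletions of interior points, keeping the size at most $N$. Then at all times*

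$$P_r\Upsilon(b_0)-V^*(b_0)\ge c\,\gamma(1-\gamma)\,N^{-\omega_r/d}. \tag{17}$$

*Proof.* Let $\eta$ be a small constant multiple of $\epsilon$. Partition $Q$ into finitely many pieces of diameter at most $\eta$, one for each observation $z$. Choose a belief $b_z$ in each piece, and let $p_z$ be the piece's share of the volume. Set $\Pr(s',z\mid s,a)=p_zb_z(s')$. From any belief and under any action, the next belief is $b_z$ with probability $p_z$.

Let $b_0$ be uniform. Let $\mathcal A\subset\Delta$ be a finite $\sqrt\eta$-net that contains $b_0$ and the corners. With $\kappa=(1-\gamma)/2$, use the quadratic scoring rule $R(s,a)=\kappa(2-|e_s-a|^2)$. For a constant $K$,

$$V^*(b)=K+\kappa\big(|b|^2-\operatorname{dist}(b,\mathcal A)^2\big).$$

Every valid set therefore has $P_r\Upsilon-V^*\ge\kappa(\operatorname{var}_r-\eta)$. Updates preserve validity. By both parts of Lemma 4, an update at any belief $y$ stores a value with

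$$v_y-V^*(y)=\gamma\sum_zp_z\big(P_r\Upsilon-V^*\big)(b_z)\ge\gamma\kappa(c\epsilon-C\eta)\ge\gamma\kappa c\epsilon/2.$$

The affine function $L(y)=K+\kappa(|y|^2-|y-b_0|^2)$ lies below $V^*$ and touches it at $b_0$. At each corner, $V^*-L\ge\kappa/2$. So every stored value exceeds $L$ by at least $\kappa\min(\gamma c\epsilon,1)/2$. Averaging over any decomposition of $b_0$ gives (17). $\square$

The POMDP in Theorem 2 grows with $N$. For the error over all reachable beliefs, one fixed POMDP exhibits every rate at once. Its construction uses the self-similarity of the parabola, as Yarotsky [2017] did for neural networks.

**Theorem 3.** *Let $d\ge2$ and $0<\gamma<1$. There is a finite POMDP with $d+4$ states, whose reachable beliefs have at most $d+1$ non-zeros, such that for all $1\le r\le d+1$,*

$$\inf_{\Upsilon}\ \sup_{b\in\bar\Delta}\big(P_r\Upsilon(b)-V^*(b)\big)=\Theta(N^{-\omega_r/d}). \tag{18}$$

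*The infimum is over valid sets of size at most $N$, and the constants depend on $d$ and $\gamma$.*

*Proof.* There are $n=d+1$ main states and three auxiliary states. We ignore the normalization of rewards, which changes errors by a constant factor.

Write a belief on the auxiliary states as $(\frac13+w,\frac13+x,\frac13-w-x)$. Fix an integer $m\ge6/\gamma$. The actions are the midpoints of $m$ equal subintervals of $[-1,1]$. On the auxiliary states, action $a$ earns expected reward $2ax-a^2w$, produces a fixed observation, and moves the belief to

$$(w',x')=\frac{1}{\gamma m^2}\big(w,\ m(x-aw)\big).$$

Since $|w'|+|x'|\le2/(\gamma m)\le1/3$, this affine map sends the auxiliary simplex into itself. It is therefore given by a stochastic matrix. For $w>0$,

$$x^2/w=2ax-a^2w+\gamma\,x'^2/w'. \tag{19}$$

Telescoping (19) shows that no action sequence earns more than $x^2/w$. If $|x|\le w$, choosing $a$ nearest to $x/w$ keeps $|x'|\le w'$, so the remainder tends to zero. Thus $V^*=x^2/w$ at such beliefs.

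In the main states, rewards are zero and actions have no effect. An observation $(i,k)\in\{1,\dots,n\}\times\{0,1\}$ is drawn uniformly, independently of the current state $s$.

- If $k=0$, the state is reset to $i$ with probability $1/n$ and is otherwise unchanged.
- If $k=1$, the next state is drawn from the auxiliary belief with $w=1/6$ and $x=\mathbf 1[s=i]/6$.

Let $b_0$ be uniform on the main states, and write $M_i(b)=(1-1/n)b+e_i/n$. On the main face,

$$V^*(b)=\frac{\gamma}{2n}\sum_iV^*(M_i(b))+\frac{\gamma}{12n}|b|^2.$$

The first term is convex, and a decomposition of a belief in this face uses only points of the face. Hence $P_r\Upsilon-V^*\ge\frac{\gamma}{12n}\operatorname{var}_r$ there. The maps $M_i$ are contractions whose images cover the face, so $\bar\Delta$ is dense in it. Lemma 4 gives the lower bound.

For the upper bound, $\bar\Delta$ is contained in two faces with $d+1$ states each. The proof of Theorem 1 uses only the properties of $V^*$ listed in §2, so it applies to each face. $\square$

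### 3.3 IMPLICATIONS FOR SOLVER DESIGN

Most of the benefit of the linear program comes from its first few points. With 11 states, the number of points needed for error $\epsilon$ grows as $\epsilon^{-10}$ under the sawtooth rule. It grows as about $\epsilon^{-6.55}$ for $r=2$ and $\epsilon^{-5.59}$ for $r=3$, against $\epsilon^{-5}$ for the linear program.

The lower bounds also apply to truncated solvers. If the simplex method starts from the basis of corners and stops after $r$ pivots, it returns an $r$-decomposition. Its worst-case order is then at most $\omega_r$, whatever the pivot rule and wherever the points are placed.

These results have limits. The constants in Theorem 1 grow quickly with $d$. Its points need not be reachable, and their placement depends on $V^*$, although an $\alpha$ vector lower bound within $\eta$ of $V^*$ can be used in its place at an extra error of $\eta$. Theorem 2 uses many actions and observations. For a fixed POMDP, a planner interested only in $b_0$ may do better by tailoring its points to the beliefs it actually queries.

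## 4 PROJECTION BY REPEATED SCANS

We now turn to point sets that were not built for the purpose. Suppose $\Upsilon$ has *sample spacing* $\delta<1$, meaning that every belief is within 1-norm distance $\delta$ of a stored belief. Evaluating (3) by enumeration would examine about $|\Upsilon|^r$ subsets. Alg. 1 takes $O(r|\Upsilon||\mathcal S|)$ time, the same order as $r$ sawtooth evaluations.

### 4.1 ALGORITHM OVERVIEW

The routine encodes its own residual, as in multistage vector quantization [Juang and Gray, 1982]. Each scan magnifies the current error in position, looks up the stored point nearest to the magnified target, and mixes that point in with a small weight. A final sawtooth step removes the remaining error in position.

---

**Algorithm 1.** $v=\text{project}(\Upsilon,b,r,\delta)$.

1. $u\leftarrow\delta^{2^{1-r}}$ and $x\leftarrow0$.
2. For $j=0,\dots,r-1$:
   - $w_j\leftarrow u^{2^j-1}$
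   - $y_j\leftarrow$ the stored belief nearest to $b+x/w_j$ in the 1-norm
   - $x\leftarrow x+w_j(b-y_j)$
3. Let $(\bar y,\bar v)$ be the average of the pairs $(y_j,v_{y_j})$, with weights proportional to $w_j$.
4. $m\leftarrow\min_{s:\,\bar y(s)>0}\ b(s)/\bar y(s)$.
5. Return $m\bar v+\sum_s\big(b(s)-m\bar y(s)\big)v_{e_s}$.

---

The output is always the value of an $r$-decomposition. It is therefore an upper bound on $V^*(b)$ for any valid set, even if the assumed spacing is wrong.

### 4.2 ACCURACY

Let $\Delta_\beta$ be the set of beliefs with all coordinates at least $\beta$.

**Theorem 4.** *Let $\Upsilon$ be an exact point set with sample spacing $\delta\le\beta^2$. For every POMDP with $d+1$ states and every $r\ge1$,*

$$\int_{\Delta_\beta}\big(\operatorname{project}(\Upsilon,b,r,\delta)-V^*(b)\big)\,db\le C\,(r+1/\beta)\,\delta^{2-2^{1-r}}. \tag{20}$$

*Proof.* Put $\eta=\delta^2/u=\delta^{2-2^{1-r}}$, and fix $b\in\Delta_\beta$. If the target $b+x/w_j$ of scan $j$ is a belief, then $\|x\|_1\le w_j\delta$ after that scan. The first target is $b$. Inductively, for $1\le j<r$ the target has coordinate sum 1, and its distance from $b$ is at most

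$$\delta w_{j-1}/w_j=\delta u^{-2^{j-1}}\le\sqrt\delta\le\beta.$$

So every target is a belief. With $\rho_j=2\delta u^{-2^{j-1}}$, we obtain for $0\le j<r$

$$\|y_j-b\|_1\le\rho_j,\qquad w_j\rho_j^2=4\eta,\qquad\|\bar y-b\|_1\le w_{r-1}\delta=\eta. \tag{21}$$

In particular, $1-m\le\eta/\beta$.

Let $D(b,\rho)$ be the maximum of $V^*(b+p)+V^*(b-p)-2V^*(b)$ over vectors $p$ with coordinate sum 0 and $\|p\|_1\le\rho$. If $\alpha$ is maximal at $b$, then

$$V^*(y_j)\le V^*(b)+\alpha\cdot(y_j-b)+D(b,\rho_j).$$

The normalized weights are at most $w_j$, and all values lie in $[0,1]$. The error of the output is therefore at most

$$\eta+\eta/\beta+\sum_jw_jD(b,\rho_j). \tag{22}$$

It remains to integrate $D$. The second difference is convex in $p$, so its maximum occurs at a vertex $p=\rho(e_s-e_{s'})/2$. Bound the maximum by the sum over these vertices. For a convex $L$-Lipschitz function $\varphi$ on the line,

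$$\int_{\mathbb R}\big[\varphi(t+a)+\varphi(t-a)-2\varphi(t)\big]\,dt=a^2\big(\varphi'(\infty)-\varphi'(-\infty)\big)\le2La^2.$$

Applying this along the lines in each vertex direction that meet $\Delta$ gives $\int_\Delta D(b,\rho)\,db\le C\rho^2$. Now integrate (22) and use (21). $\square$

Since $\omega_r\to2-2^{1-r}$ as $d\to\infty$, Lemma 4 shows that no larger exponent in (20) can hold in all dimensions, for any rule that uses $r$ interior points. Taking $r=1+\lceil\log_2\log_2(1/\delta)\rceil$ makes $u\ge1/2$. For fixed $\beta$, this many scans give average error $O(\delta^2\log\log(1/\delta))$, which is within a doubly logarithmic factor of the worst-case rate of the linear program.

## 5 CONCLUSION

We determined how the accuracy of a point set upper bound depends on the number of interior points combined in each evaluation. The order rises from 1 for the sawtooth rule to 2 for the convex hull, through the values $2-2\binom dr/\binom{2d}r$. We also showed that a few nearest-neighbor scans recover most of this gain, on average, for any well-spaced point set.

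We have not tested Alg. 1 inside a solver. It also remains open whether a forward search like that of HSVI can collect points that attain the optimal order.
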